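\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\wvec}{\mathbf{w}}
\newcommand{\lvec}{\mathbf{l}}
\newcommand{\inprod}[2]{\langle #1,\,#2\rangle}
\newcommand{\alg}[1]{\textsc{#1}}
\newcommand{\gprop}{g_{\mathsf{prop}}}
\newcommand{\wtree}{w^{(\mathsf{tree})}}

\begin{document}

\begin{center}
{\bf\LARGE Best of many worlds: A short proof\\[4pt] of robust online model selection}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Muthukumar, Ray, Sahai and Bartlett studied \alg{AdaHedge} over tree experts with a prior that penalizes model order. They showed that its regret against order-$d$ experts is $\Oh(2^d\sqrt T)$ on every sequence, and constant with high probability on order-$d$ stochastic data. We give a self-contained proof of about one page, for the same algorithm and prior. It uses no variance bound and never examines which model order the algorithm favors. It also gives a stronger stochastic bound, $\Oh((2^{2d}+\ln(1/\epsilon))/\gamma)$ for margin $\gamma$ and failure probability $\epsilon$. This bound depends neither on the maximum model order nor on the approximation error of lower orders, and it allows adversarial contexts.
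\end{abstract}

\section{Introduction}

In online supervised learning, a forecaster sees a context, predicts a response, and is compared with the best predictor in a class. When the classes are \textit{tree experts} of increasing order, two things are unknown in advance. One is whether the data are adversarial, which forces regret of order $\sqrt T$, or stochastic, which permits constant regret. The other is how much of the context matters.

Muthukumar, Ray, Sahai and Bartlett~\cite{MRSB18} proved that one algorithm, \alg{ContextTreeAdaHedge$(D)$}, adapts to both unknowns. Their proof takes twelve lemmas. It follows the algorithm's posterior on model orders, and rules out the orders that overfit and those that underfit by separate arguments. We show that the regret bound can be proved without any of this model selection analysis.

\paragraph{Our contributions}

We give a short proof of the following strengthening of their main theorem. Theorem~\ref{thm:main} is the formal version.

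\medskip
\noindent\textbf{Main theorem (informal):}
\textit{For every $d\le D$, the regret of \alg{ContextTreeAdaHedge$(D)$} against the best order-$d$ tree expert is $\Oh(2^d\sqrt T)$. If the responses are those of an order-$d$ tree expert corrupted by bounded noise, then with high probability the regret is $\Oh(2^{2d})$ at all times, whatever the value of $D$.}
\medskip

The proof consists of the usual telescoping sum for exponential weights and two applications of $e^u\le 1+u+u^2$. One application is to the randomness of the prediction and the other is to the randomness of the response. Beyond these we need only Jensen's inequality and Markov's inequality, or its maximal form for a bound that holds at all times.

\paragraph{Related work}

Prediction with a prior on tree experts goes back to~\cite{HS97}, and \alg{AdaHedge} is due to~\cite{EGKR11,REGK14}. Our Lemma~\ref{lem:mix} is the argument of~\cite[Lemmas 2 and 3]{REGK14}, with a prior inserted as in~\cite{MRSB18}. Its monotonicity step is credited in~\cite{REGK14} to Kalnishkan and Vyugin. Our Lemma~\ref{lem:gap} combines two earlier devices: bounding the mixability gap by the weight not placed on one expert~\cite{EGKR11}, and splitting time when the cumulative gap crosses a threshold~\cite[Lemma 6]{MRSB18}.

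The closest work in method is on \textit{self-bounding}, in which the data-dependent term of a regret bound is bounded by the regret itself. We take this idea from Gaillard, Stoltz and van Erven~\cite{GSE14}, who used it under a gap between experts. Koolen, Gr\"unwald and van Erven~\cite{KGE16} extended it to the Bernstein condition by an exponential-moment argument, of which our Lemma~\ref{lem:noise} is an elementary relative. They treat \alg{Squint} with a prior, and note that Markov chains with a margin satisfy their condition. Ito~\cite{Ito21} applied self-bounding, in expectation and under a gap, to variance-tuned exponential weights. More recently, uniform-prior \alg{AdaHedge} has been applied to noisy labels through its second-order bound~\cite{WGS}, and low-noise rates have been derived for exponential weights with a prior under a related schedule~\cite{Bal26}.

We are not aware of a second proof of the theorem of~\cite{MRSB18} in the literature, although one can be assembled by adapting~\cite{REGK14,KGE16,Ito21}. Section~\ref{sec:sketch} compares our proof with that route as well as with the original.

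\section{Problem statement}

In round $t$ the learner sees a context $X_t\in\{0,1\}^D$, draws a prediction $\widehat Y_t$ from a distribution $\wvec_t=(w_{t,0},w_{t,1})$, and then sees the response $Y_t\in\{0,1\}$. Predicting $y$ costs $l_{t,y}:=\Ind[Y_t\ne y]$, so the learner's expected loss is $\inprod{\wvec_t}{\lvec_t}$.

For $0\le d\le D$, let $\F_d$ be the set of the $2^{2^d}$ functions $f:\{0,1\}^D\to\{0,1\}$ that depend only on the last $d$ coordinates. These are the \textit{tree experts}, and $\mathrm{order}(f)$ is the least $d$ with $f\in\F_d$. The cumulative loss of $f$ is $L_{t,f}:=\sum_{s=1}^t l_{s,f(X_s)}$.

\subsection{Regret and \alg{ContextTreeAdaHedge$(D)$}}

The regret against the best order-$d$ expert in hindsight is
\[
R_{T,d}:=\sum_{t=1}^T\inprod{\wvec_t}{\lvec_t}-\min_{f\in\F_d}L_{T,f}.
\]

\begin{definition}[\cite{MRSB18}]
Let $\gprop(h):=2^{-2^{h+1}}$. The prior on $\F_D$ is $\mu_f:=Z^{-1}\sum_{h=\mathrm{order}(f)}^D\gprop(h)$, where $Z$ makes the total mass one.
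\end{definition}

Since $Z=\sum_{h=0}^D|\F_h|\,\gprop(h)=\sum_{h=0}^D2^{-2^h}\le1$, we have
\begin{equation}\label{eq:prior}
\log_2(1/\mu_f)\le 2^{d+1}\qquad\text{for all }f\in\F_d.
\end{equation}

\begin{definition}[\cite{REGK14,MRSB18}]
Let $\Delta_0:=0$. In round $t$, \alg{ContextTreeAdaHedge$(D)$} sets\footnote{The update is printed with $L_{t,f}$ in~\cite{MRSB18}. That paper requires the weights not to depend on $Y_t$, so the loss of the first $t-1$ rounds is meant.}
\[
\eta_t:=\frac{\ln2}{\Delta_{t-1}},\qquad
\wtree_{t,f}:=\frac{\mu_fe^{-\eta_tL_{t-1,f}}}{\sum_{f'\in\F_D}\mu_{f'}e^{-\eta_tL_{t-1,f'}}},\qquad
w_{t,y}:=\sum_{f:\,f(X_t)=y}\wtree_{t,f}.
\]
After seeing $Y_t$, it computes the mix loss, the mixability gap and the cumulative gap:
\[
m_t:=-\frac1{\eta_t}\ln\inprod{\wvec_t}{e^{-\eta_t\lvec_t}},\qquad
\delta_t:=\inprod{\wvec_t}{\lvec_t}-m_t,\qquad
\Delta_t:=\Delta_{t-1}+\delta_t.
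\]
\end{definition}

As in~\cite{REGK14}, the first round, where $\eta_1=\infty$, is read as a limit. Its weights are the prior, and $m_1=0$. The experts $f$ and $1-f$ have equal prior mass, so $\Delta_1=1/2$. Jensen's inequality gives $0\le m_t\le\inprod{\wvec_t}{\lvec_t}\le1$ in every round. Therefore
\begin{equation}\label{eq:basic}
0\le\delta_t\le1\qquad\text{and}\qquad\infty>\eta_2\ge\eta_3\ge\dots>0.
\end{equation}

\subsection{Generative assumptions on data}

Let $\G_{t-1}$ be the $\sigma$-field generated by $(X_s,Y_s)_{s<t}$ together with $X_t$. It determines $\wvec_t$.

\begin{definition}\label{def:margin}
The data satisfy the \emph{order-$d$ margin condition} with margin $\gamma\in(0,1]$ if there is a fixed $f^*\in\F_d$ such that, almost surely,
\[
\Pr\left[Y_t=f^*(X_t)\mid\G_{t-1}\right]\ge\frac{1+\gamma}2\qquad\text{for all }t\ge1.
\]
\end{definition}

This is the bounded noise condition of~\cite{MN06}, in the online form studied in~\cite{BPS09}. It places no restriction on the contexts.

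The \textit{$d^{th}$-order stochastic condition} of~\cite{MRSB18} is a special case. There the pairs $(X_t,Y_t)$ are i.i.d., the law of $Y_t$ given $X_t$ depends only on the last $d$ coordinates, and the likelier response $f^*(X_t)$ always has conditional probability at least $\beta^*>1/2$. So Definition~\ref{def:margin} holds with $\gamma=2\beta^*-1$.

\section{Main results}

\begin{theorem}\label{thm:main}
Let $d\in\{0,1,\dots,D\}$ and $K:=2^{d+1}+1$. The algorithm \alg{ContextTreeAdaHedge$(D)$} with prior function $\gprop$ has the following guarantees.
\begin{enumerate}
\item On every sequence and for every $T\ge1$,
\begin{equation}\label{eq:adv}
R_{T,d}\le3K\sqrt T.
\end{equation}
\item Let $\epsilon\in(0,1]$, and let the data satisfy the order-$d$ margin condition with margin $\gamma$. With probability at least $1-\epsilon$, simultaneously for all $T\ge1$,
\begin{equation}\label{eq:stoch}
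R_{T,d}\le\frac{16K^2+2\ln(1/\epsilon)}{\gamma}.
\end{equation}
\end{enumerate}
\end{theorem}

Section~\ref{sec:sketch} explains the idea, and Appendix~\ref{app:proofs} gives the complete proof.

We now check that this contains~\cite[Theorem 1]{MRSB18}. The first part of that theorem is $R_{T,d}=\Oh(2^d\sqrt T)$, which is~\eqref{eq:adv}. The second part says that, under the $d^{th}$-order stochastic condition and with probability at least $1-\epsilon$,
\begin{equation}\label{eq:old}
R_{T,d}=\Oh\left(2^{2d}\left(\frac{d^2}{\alpha_{d-1,d}^2}\ln\frac{d}{\alpha_{d-1,d}^2\,\epsilon}+\frac{Dd}{(\alpha^*)^2}\ln\frac{D}{\alpha^*\epsilon}\right)\right).
\end{equation}
Here $\alpha_{d-1,d}>0$ is half the difference between the best error probabilities in $\F_{d-1}$ and in $\F_d$, and $\alpha^*=\min\{\alpha_{d-1,d},\gamma\}$ with $\gamma=2\beta^*-1$. Both error probabilities lie in $[0,1/2]$, so $\alpha^*\le\min\{1/4,\gamma\}$. Since $K\le3\cdot2^d$, for $1\le d\le D$ we get
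\[
\frac{16K^2+2\ln(1/\epsilon)}{\gamma}
\le144\cdot2^{2d}\,\frac{1+\ln(1/\epsilon)}{\gamma}
\le144\cdot2^{2d}\,\frac{Dd}{(\alpha^*)^2}\ln\frac{D}{\alpha^*\epsilon}.
\]
The first summand in~\eqref{eq:old} is positive, so~\eqref{eq:stoch} implies~\eqref{eq:old}. For $d=0$ the quantity $\alpha_{d-1,d}$ is undefined, but~\eqref{eq:stoch} still applies.

Integrating the tail bound~\eqref{eq:stoch} also gives a bound in expectation: $\EE[\sup_TR_{T,d}]\le(16K^2+2)/\gamma$.

\section{Proof sketch of Theorem~\ref{thm:main}}\label{sec:sketch}

Let $p_t$ be the probability that the prediction in round $t$ differs from $f^*(X_t)$, and let $P_T=\sum_{t\le T}p_t$. The proof compares $P_T$ with the regret in both directions.

\textit{Large regret requires much disagreement.} The standard analysis of exponential weights gives $R_{T,d}\le K\Delta_T$. Once the cumulative gap has passed a level $a\ge1$, the learning rate is below $1/a$, and each further round adds at most $p_t/a$ to the gap. Hence, on every sequence,
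\begin{equation}\label{eq:linear}
R_{T,d}\le K\left(2a+\frac{P_T}a\right)\qquad\text{for every }a\ge1.
\end{equation}
Taking $a=\sqrt T$ gives the adversarial bound.

\textit{Disagreement causes regret.} Under the margin condition, each unit of disagreement costs at least $\gamma$ on average. With high probability, the regret is therefore at least $\gamma P_T/2$ minus a constant. Taking $a=4K/\gamma$ makes the $P_T$ term in~\eqref{eq:linear} at most half the regret plus a constant, which gives the stochastic bound.

It matters that $p_t$ measures disagreement \textit{on the current context}. Changing $f^*$ on the least likely context changes its error probability by at most $2^{-D}$. Bounds in terms of the gap between experts, such as those of~\cite{GSE14,Ito21}, therefore carry a factor of at least $2^D$ here.

Compared with~\cite{MRSB18}, the proof drops the decomposition of the prediction by model order, the concentration bounds for individual contexts, the cap on overfitting, the uniform convergence argument for lower orders, and all union bounds (Lemmas 7--12 there). These steps are the source of $D$ and $\alpha_{d-1,d}$ in~\eqref{eq:old}.

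The route through the general literature would also avoid those steps, but it passes through the second-order bound for \alg{AdaHedge}. That bound needs Bernstein's bound on the mixability gap, a refinement valid for large learning rates, a telescoping of $\Delta_t^2$ and the solution of a quadratic inequality~\cite[Lemmas 4 and 5, Theorem 6]{REGK14}. One must then bound the variance by the disagreement, much as in~\cite{Ito21}, apply a martingale inequality with a second-order term~\cite{GSE14,KGE16}, and remove the square root again. We obtain the linear bound~\eqref{eq:linear} directly. The threshold disposes of all rounds with a large learning rate, and the single estimate
\[
\ln\EE e^U\le\EE U+\EE U^2\qquad(|U|\le1)
\]
then handles both the remaining rounds and the noise.

\section{Discussion}

\paragraph{Summary of contributions}

Both guarantees for \alg{ContextTreeAdaHedge$(D)$} come from the pathwise inequality~\eqref{eq:linear}, at two values of $a$. The hierarchy of models enters the bounds only through the prior mass~\eqref{eq:prior}. The analysis of~\cite{MRSB18} does give information that ours does not, namely estimates of the posterior on model orders, but the regret bounds do not need it.

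\paragraph{Future directions}

The authors of~\cite{MRSB18} ask whether the exponent in $2^{2d}$ can be improved. In our proof one factor of $K$ multiplies the cumulative gap and the other sets the threshold $a$. We do not determine whether both are necessary for this algorithm. For \alg{Squint} with the same prior, the results of~\cite{KGE16} bound the regret against $f^*$ linearly in $2^d$, with an additional $\ln\ln T$ term.

\appendix

\section{Main proofs}\label{app:proofs}

Fix $d$ and an expert $f^*\in\F_d$. In Section~\ref{app:adv} this expert is arbitrary, and in Section~\ref{app:stoch} it is the one in Definition~\ref{def:margin}. Write
\[
Y_t^*:=f^*(X_t),\qquad p_t:=w_{t,1-Y_t^*},\qquad P_T:=\sum_{t=1}^Tp_t,\qquad
\sigma_t:=\begin{cases}+1&\text{if }Y_t=Y_t^*,\\-1&\text{otherwise.}\end{cases}
\]
With the data held fixed and $\widehat Y_t\sim\wvec_t$, the excess loss $\xi_t:=l_{t,\widehat Y_t}-l_{t,Y_t^*}$ equals $\sigma_t$ with probability $p_t$ and is zero otherwise. Summing its means gives
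\begin{equation}\label{eq:S}
S_T:=\sum_{t=1}^T\sigma_tp_t=\sum_{t=1}^T\inprod{\wvec_t}{\lvec_t}-L_{T,f^*}\le R_{T,d}.
\end{equation}

\subsection{Linear regret bound and adversarial result}\label{app:adv}

\begin{lemma}\label{lem:mix}
On every sequence, $R_{T,d}\le K\Delta_T$.
\end{lemma}

\begin{proof}
Let $B_t(\eta):=-\frac1\eta\ln\sum_f\mu_fe^{-\eta L_{t,f}}\ge0$. This is nonincreasing in $\eta>0$ by Jensen's inequality, since $e^{-B_t(\eta)}$ is the power mean of order $\eta$ of the numbers $e^{-L_{t,f}}$ under $\mu$. For $t\ge2$, the definition of the weights and~\eqref{eq:basic} give
\[
m_t=B_t(\eta_t)-B_{t-1}(\eta_t)\le B_t(\eta_{t+1})-B_{t-1}(\eta_t).
\]
Also $m_1=0\le B_1(\eta_2)$. We sum over $t$ and keep only the term of the best $f\in\F_d$ in $B_T$. By~\eqref{eq:prior},
\[
\sum_{t=1}^T\inprod{\wvec_t}{\lvec_t}-\Delta_T=\sum_{t=1}^Tm_t\le B_T(\eta_{T+1})\le L_{T,f}+\frac{\ln(1/\mu_f)}{\eta_{T+1}}\le L_{T,f}+2^{d+1}\Delta_T.\qedhere
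\]
\end{proof}

\begin{lemma}\label{lem:gap}
On every sequence and for every $a\ge1$, we have $\Delta_T\le2a+P_T/a$.
\end{lemma}

\begin{proof}
Let $\tau$ be the last round $t\le T$ with $\Delta_{t-1}<a$. It exists because $\Delta_0=0$, and $\Delta_\tau\le a+1\le2a$ by~\eqref{eq:basic}. For $\tau<t\le T$ we have $\eta_t\le1/a\le1$. Subtracting $l_{t,Y_t^*}$ from both entries of $\lvec_t$ leaves $\delta_t$ unchanged. So Fact~\ref{f:mgf} of Appendix~\ref{app:facts}, with $U=-\eta_t\xi_t$ and expectations over $\widehat Y_t$ only, gives
\[
\delta_t=\EE\xi_t+\frac1{\eta_t}\ln\EE e^{-\eta_t\xi_t}\le\eta_t\,\EE\xi_t^2=\eta_tp_t\le\frac{p_t}a.
\]
Adding these terms to $\Delta_\tau$ proves the lemma.
\end{proof}

The two lemmas give~\eqref{eq:linear}. Taking $a=\sqrt T$ and using $P_T\le T$ proves the first part of Theorem~\ref{thm:main}.

\subsection{Exploiting the margin}\label{app:stoch}

\begin{lemma}\label{lem:noise}
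Under the margin condition, with probability at least $1-\epsilon$,
\[
\frac\gamma4P_T\le\frac12S_T+\frac{\ln(1/\epsilon)}\gamma\qquad\text{for all }T\ge1.
\]
\end{lemma}

\begin{proof}
Given $\G_{t-1}$, the number $p_t\in[0,1]$ is fixed and $\sigma_t$ has mean at least $\gamma$. Fact~\ref{f:mgf} with $U=-\gamma\sigma_tp_t/2$ gives
\[
\ln\EE\left[e^{-\gamma\sigma_tp_t/2}\,\middle|\,\G_{t-1}\right]\le-\frac{\gamma^2p_t}2+\frac{\gamma^2p_t^2}4\le-\frac{\gamma^2p_t}4.
\]
Hence $W_t:=\exp(\gamma^2P_t/4-\gamma S_t/2)$ is a nonnegative supermartingale for $(\G_t)$, with $W_0=1$. By Fact~\ref{f:ville}, with probability at least $1-\epsilon$ we have $W_T\le1/\epsilon$ for all $T$. Take logarithms and divide by $\gamma$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}

Take $a=4K/\gamma\ge1$ in~\eqref{eq:linear}. On the event of Lemma~\ref{lem:noise}, and using~\eqref{eq:S}, we have for every $T$
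\[
R_{T,d}\le\frac{8K^2}\gamma+\frac\gamma4P_T\le\frac{8K^2}\gamma+\frac12R_{T,d}+\frac{\ln(1/\epsilon)}\gamma.
\]
Rearranging gives~\eqref{eq:stoch}.\qed

\section{Supplementary facts}\label{app:facts}

\begin{fact}\label{f:mgf}
If a random variable $U$ satisfies $|U|\le1$, then $\ln\EE e^U\le\EE U+\EE U^2$.
\end{fact}

\begin{proof}
For $|u|\le1$ we have $e^u-1-u\le u^2\sum_{k\ge2}1/k!\le u^2$. Take expectations and use $\ln x\le x-1$.
\end{proof}

\begin{fact}[Ville's maximal inequality~\cite{Vil39}]\label{f:ville}
If $(W_t)_{t\ge0}$ is a nonnegative supermartingale with $W_0=1$, then $\Pr[\sup_tW_t>1/\epsilon]\le\epsilon$ for every $\epsilon\in(0,1]$.
\end{fact}

This is Markov's inequality applied to the process stopped when it first exceeds $1/\epsilon$. For a single horizon $T$, Markov's inequality applied to $W_T$ is enough.

\end{document}
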